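# Sharp run sizes for sure screening of multi-level factors with large main effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-factor analysis of variance is the standard example of a linear model with grouped predictors. We ask how many runs any screening method needs, under the best design, when at most $s$ of $J$ factors with $m$ levels have main effects. The responses are either exact, or noisy with effects above a large bound that does not depend on $J$ or on the number of runs. A fixed design must retain all active factors, whatever their effects, in a list of $d\le J/2$ factors. If $s$, $m/s$ and $d/s$ tend to infinity, the least number of runs is $(1+o(1))\max\{sm,\,2m\log J/\log(m/s)\}$. If $s/m$ and $d/s$ tend to infinity and $\log J$ dominates $m\log(s/m)+\log d$, it is $(2+o(1))\,s\log J/\log(s/m)$. For all $s,m\ge2$ and $s\le d\le J/2$ we determine it up to absolute constants. For randomly drawn designs with $s$ and $m$ fixed we find the exact constant. The rules that attain these limits use exhaustive search.

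**Keywords:** ultra-high dimension; group screening; sure screening property; search design; supersaturated design

**AMS subject classifications:** 62K15; 62J10

## 1. Introduction

A qualitative factor enters a regression as a group of indicator variables, so finding the active factors in an analysis of variance (ANOVA) is a problem of group selection. This example motivated the group Lasso of Yuan and Lin (2006). Wei and Huang (2010) studied its selection properties, and Huang and Zhang (2010) showed how grouping lowers the sample size for sub-Gaussian designs. Indicator variables behave differently, because each run shows only one level of each factor.

Fan and Lv (2008) introduced sure screening, which asks only for a short list containing all active predictors. Niu, Zhang, Liu, and Li (2019) extended it to groups, with multi-factor ANOVA as a leading example. For groups of bounded size with marginal signals of order $n^{-\kappa}$, their method handles $\log J=o(n^{1-2\kappa})$ groups. This is a sufficient condition for one method. It leaves open how many factors can be screened at all, and how the answer depends on the number of levels.

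In experimental design the question goes back to the group screening of Watson (1961) and the search designs of Srivastava (1975). Multi-level supersaturated designs have mostly been optimised for pairwise aliasing (Xu & Wu, 2005), which does not determine how many active factors can be identified. For two levels, Bshouty and Mazzawi (2015) found the optimal order $s+s\log(J/s)/\log s$. For two levels and equal effects, sharp constants are known from coin weighing (Djackov, 1975; Feige & Lellouche, 2020). The best general bound known to us for $m$ levels applies the two-level design to each level in turn, which multiplies the run size by $m$.

We consider the main-effects model

$$y_i=\mu+\sum_{j=1}^J\beta_j(x_{ij})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $x_{ij}\in\{1,\dots,m\}$ and at most $s$ factors are active. For exact responses or sufficiently large effects, and $s,m\ge2$, we show that the run size of the best fixed design has order

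$$sm+\frac{\max(s,m)\,\log(J/s)}{1+|\log(s/m)|}. \tag{2}$$

Thus $s$ and $m$ multiply $\log(J/s)$ through their maximum rather than their product. The order is the same whether one must find the active set exactly or only discard half of the factors.

Our main result gives the sharp constant. When $s$, $|\log(s/m)|$ and the ratio of list size to $s$ are large, and the dimension is high enough, screening needs about $2\max(s,m)\log J/|\log(s/m)|$ runs. When $m\gg s$ we obtain the first-order answer in every dimension. The formula is symmetric in $s$ and $m$, but its two cases have different causes. With few levels, the responses carry too little information. With many levels, the effects of rare levels cancel in every design, well before information runs out.

The proofs use several ideas from coding theory.

- The permutation design is modelled on the ensemble of Gallager (1963), and reduction modulo a prime follows Bshouty and Mazzawi (2015).
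- Bounding a list through its dimension is due to Zyablov and Pinsker (1981). Related subspace arguments appear in Mosheiff, Resch, Ron-Zewi, Silas, and Wootters (2020) and Chen and Zhang (2025).
- Short dependencies among sparse vectors were studied by Naor and Verstraëte (2008), Guruswami, Kothari, and Manohar (2022) and Hsieh, Kothari, and Mohanty (2023). Like the last two papers, we use the Kikuchi graphs of Wein, El Alaoui, and Moore (2019). Those results concern vectors of fixed weight, whereas here the weight grows and the dependencies must be real.

Section 2 describes the designs and the screening rule. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2. Screening designs and a screening rule

### 2.1. Alias sets

We take level $m$ as the baseline, so $\beta_j(m)=0$ and each factor is a group of $m-1$ indicator variables. A *model* is a vector $\theta=(\mu,\beta_1,\dots,\beta_J)$. Its active set is $\mathcal M(\theta)=\{j:\beta_j\neq0\}$. Its mean vector under the design $\boldsymbol x=(x_{ij})$ has entries $\eta_i(\theta)=\mu+\sum_j\beta_j(x_{ij})$. Let $\Theta_s$ be the set of models with at most $s$ active factors. Let $\Theta_s(\Delta)$ consist of those with $\|\beta_j\|_\infty\ge\Delta$ for every active $j$.

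Define the *alias set* of $\eta\in\mathbb R^n$ and the largest alias size by

$$\mathcal A(\eta)=\bigcup\{\mathcal M(\theta):\theta\in\Theta_s,\ \eta(\theta)=\eta\},\qquad d(\boldsymbol x)=\max_\eta|\mathcal A(\eta)|.$$

With exact responses, $\mathcal A(\boldsymbol y)$ is the shortest list that surely contains the active set. We write $N_d$ for the least number of runs in a design with $d(\boldsymbol x)\le d$. We write $N_{\rm sel}$ for the least number of runs in a design for which $\eta(\theta)$ determines $\mathcal M(\theta)$ on $\Theta_s$. Clearly $N_d\le N_{\rm sel}$ for $d\ge s$.

### 2.2. The procedure

The procedure uses $n=wm$ runs, divided into $w$ blocks of $m$ runs. Its tuning constants are $B$ and $\nu$.

*Step 1.* If $m>s$, use *design A*: within each block, each column is an independent uniform permutation of the levels. If $s>m$, use *design B*: all entries are independent and uniform.

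*Step 2.* Call $\theta\in\Theta_s(\Delta)$ a *candidate* if $|y_i-\eta_i(\theta)|\le B$ for all runs outside at most $\nu w$ blocks.

*Step 3.* Return the union $\hat{\mathcal M}$ of the active sets of all candidates.

## 3. Theoretical properties

Throughout, $m\ge2$, $J\ge2s$ and $L=|\log(s/m)|$. Logarithms are natural, and $H$ denotes Shannon entropy. The true model is $\theta_*$ and its active set is $\mathcal M_*$. For an integer $r\ge1$, put

$$n_r=\begin{cases}\max\{(1+1/r)\,sm,\ 2m\log J/L\},&m>s,\\[2pt](1+1/r)\{s(m-1)+2s\log(J/s)/L\},&s>m.\end{cases}$$

Let $n_\infty$ be the same expression with $1/r$ replaced by $0$. We use the following conditions.

(i) The errors are independent of each other and of the design. Their law does not depend on $\theta_*$, and $E\varepsilon_i^2\le\sigma^2$ for some $\sigma>0$.

(ii) $\theta_*\in\Theta_s(\Delta)$ with $\Delta>2Q^QB$, where $Q=(r+1)sm$ and $B=\sigma\sqrt m\,e^{1/\nu}$.

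**Remark 3.1.** No marginal signal or eigenvalue condition is imposed, and the group size may grow. In exchange, the effect size in (ii) is very large, although it does not depend on $n$ or $J$. Our lower bounds hold however large the effects are.

The first theorem gives the sure screening property and the size of the list.

**Theorem 3.1.** *For every integer $r\ge1$ and $\alpha\in(0,1]$ there are constants $C_0$ and $\nu>0$ with the following property. Suppose that $s\ge C_0$, $e^L\ge C_0$ and $n=wm\ge(1+\alpha)n_r$. With probability at least $1-e^{-w/40}$, the design of Step 1 satisfies both statements below.*

*(a) $d(\boldsymbol x)\le rs$. If $r=1$, the mean vector determines the model in $\Theta_s$.*

*(b) For every $\theta_*$ and error law satisfying (i) and (ii), we have $|\hat{\mathcal M}|\le rs$ and*

$$P\{\mathcal M_*\subset\hat{\mathcal M}\mid\boldsymbol x\}\ge1-e^{-w}.$$

*If $r=1$, the inclusion may be replaced by equality.*

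The second theorem is a converse for all designs and all rules.

**Theorem 3.2.** *Let $\boldsymbol x$ be any fixed design with $n$ runs.*

*(a) Assume (i). For every $\Delta>0$ and every rule with $|\hat{\mathcal M}|\le d$, some $\theta_*\in\Theta_s(\Delta)$ has $P\{\mathcal M_*\subset\hat{\mathcal M}\}\le d/d(\boldsymbol x)$.*

*(b) For every $\alpha\in(0,1)$ there is $C_0$ such that, if $s\ge C_0$, $m\ge C_0s$ and $n\le(1-\alpha)n_\infty$, then*

$$d(\boldsymbol x)\ge|\mathcal A(0)|\ge J-\max\{s,\,J^{1-\alpha/2}\}.$$

*(c) For all $s$ and $m$, $\ s\log\{J/d(\boldsymbol x)\}\le\tfrac n2\log\{2\pi e(s/m+1/12)\}$.*

With many levels the transition is therefore abrupt. Slightly above $n_\infty$, a list of size $O(s)$ suffices. Slightly below it, when $J\gg s$, almost every factor is active in some sparse model that the design cannot distinguish from the null model. The two theorems determine the run sizes.

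**Theorem 3.3.** *Let $s\le d\le J/2$.*

*(a) Suppose that $s\to\infty$ and $m/s\to\infty$. Then*

$$N_{\rm sel}\sim\max\Big\{2sm,\ \frac{2m\log J}{\log(m/s)}\Big\},$$

*and, if also $d/s\to\infty$,*

$$N_d\sim\max\Big\{sm,\ \frac{2m\log J}{\log(m/s)}\Big\}.$$

*(b) Suppose that $s/m\to\infty$ and $d/s\to\infty$. Then*

$$(1-o(1))\max\Big\{s(m-1),\frac{2s\log(J/d)}{L}\Big\}\le N_d\le(1+o(1))\Big\{s(m-1)+\frac{2s\log(J/s)}{L}\Big\}.$$

*In particular, $N_d\sim2s\log J/\log(s/m)$ if $mL+\log d=o(\log J)$.*

*(c) For all $s,m\ge2$, both $N_d$ and $N_{\rm sel}$ lie between two absolute constant multiples of (2).*

By (a), with many levels, any dimension up to about $(m/s)^{s/2}$ costs asymptotically no more runs than estimating the effects of $s$ known factors. In that range screening needs half the runs of exact selection. Beyond about $(m/s)^s$ factors, the two tasks cost the same to first order.

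**Remark 3.2.** The lower bounds for $N_d$ in (a) and (c) use only $\mathcal A(0)$. They therefore also hold for deterministic sequential designs with exact responses. Indeed, answering $0$ at every run produces a fixed design, and the final list must contain its set $\mathcal A(0)$.

So far one design has had to serve all models. Niu et al. (2019) instead sample the predictors and include this sampling in the probability. For that formulation we can give the exact constant for every $s$ and $m$. Let $U_a$ and $U_b'$ be independent binomial variables with $a$ and $b$ trials and success probability $1/m$. Put

$$R(s,m)=\min_{1\le a+b\le s}\frac{H(U_a-U_b')}{a+b}.$$

**Theorem 3.4.** *Fix $s$, $m$, $\sigma$ and $\alpha\in(0,1)$. Assume (i) and let $n\to\infty$. Probabilities refer to both the design and the errors.*

*(a) Suppose that the design entries are independent and uniform, and that $\log J\le(1-\alpha)R(s,m)\,n$. Then there are a constant $\Delta$ and a rule such that $P\{\hat{\mathcal M}=\mathcal M_*\}\to1$ uniformly over $\Theta_s(\Delta)$.*

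*(b) Suppose that $d\ge s$ and $\log(J/d)\ge(1+\alpha)R(s,m)\,n$. Take any random design whose law does not depend on $\theta_*$, any $\Delta>0$ and any rule with $|\hat{\mathcal M}|\le d$. Then*

$$\limsup\ \inf_{\theta_*\in\Theta_s(\Delta)}P\{\mathcal M_*\subset\hat{\mathcal M}\}\le1/(1+\alpha).$$

This is a screening capacity in the sense of Malyutov (2013), minimised over the unknown effects. Appendix 5 also shows that $R(s,m)\sim L/m$ as $m/s\to\infty$. So when $s$ and $m/s$ are large and $J\to\infty$, a fixed design needs about twice as many runs as a randomly drawn one.

## 4. Concluding remarks

For exact responses or large effects, we have found the order of the run size for screening multi-level factors, and its sharp constant in the regimes of Theorem 3.3(a) and (b). For fixed designs, the constant remains open when $s$ is bounded, when $s$ and $m$ are comparable, and when the two terms in Theorem 3.3(b) are comparable.

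These results describe what is possible and give a benchmark for practical methods. The rule of Section 2.2 is an exhaustive search, and condition (ii) has not been optimised. We do not know whether a polynomial-time method, such as iterated group screening, can reach the same run sizes. The best trade-off between run size and effect size is also open.

## Appendix 1. Five lemmas

Put $K=(r+1)s$. Call a design *$r$-separating* if no $r+1$ affinely independent members of $\Theta_s$ have the same mean vector. In such a design, the members of $\Theta_s$ with a given mean vector lie in the affine hull of at most $r$ of them, so $d(\boldsymbol x)\le rs$. For $r=1$, the mean vector determines the model.

**Lemma A.1.** *Let $\theta^0,\dots,\theta^r\in\Theta_s(\Delta)$, where $\Delta>2Q^QB$ and $Q=(r+1)sm$. Suppose that $|\eta_i(\theta^l)-\eta_i(\theta^0)|\le2B$ for all $l$ and all $i$ in a set $I$. Then there are $r+1$ models with the same respective active sets whose mean vectors agree exactly on $I$.*

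**Proof.** Regard the equations $\eta_i(\theta^l)=\eta_i(\theta^0)$, $i\in I$, as a linear system in the intercepts and the effects of the active factors. It has at most $Q$ unknowns, and its coefficients lie in $\{0,\pm1\}$. Let $A$ consist of a maximal independent set of its rows. Then $\|A\|\le Q$ and $\det(AA^{\rm T})\ge1$, so every nonzero singular value is at least $Q^{1-Q}$. The given tuple is therefore within distance $2B\sqrt Q\,Q^{Q-1}<\Delta$ of an exact solution. No active factor can vanish in that solution. ∎

Models and mean vectors over the prime field $\mathbb F_p$ are defined as over $\mathbb R$. We write $v_j$ for the effect of factor $j$ in a model $v$. The *kernel* is the space of models with zero mean vector.

**Lemma A.2.** *Suppose that a design is not $r$-separating, and let $p$ be prime. Then its kernel over $\mathbb F_p$ contains an $r$-dimensional subspace $V$ with the following structure. There are subspaces $V^I\subset V$ of codimension at most $|I|$, indexed by $I\subset\{0,\dots,r\}$. There are also sets $I_1,\dots,I_J$ with $\sum_j|I_j|\le K$ such that $v_j=0$ for all $v\in V^{I_j}$.*

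**Proof.** Take affinely independent $\theta^0,\dots,\theta^r\in\Theta_s$ with equal means, and let $I_j=\{l:j\in\mathcal M(\theta^l)\}$. The constraints on the supports and means are linear with integer coefficients, and affine independence is an open condition. We may therefore take the $\theta^l$ to be rational.

Over $\mathbb Q$, let $V=\{\sum c_l\theta^l:\sum c_l=0\}$, and define $V^I$ by $c_l=0$ for $l\in I$. These spaces have the stated properties. The integer points of a rational subspace form a direct summand of the integer lattice. Reducing them modulo $p$ thus preserves dimensions, inclusions and integer linear equations. ∎

Now let $V$ be a space of models over $\mathbb F_2$ with dimension at most $r$. Call two levels of factor $j$ equivalent if every $v\in V$ gives them the same effect. There are at most $2^r$ classes. Fix a largest class, and call the levels outside it *exceptional*.

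Let $a(V)$ be the total number of exceptional levels over all factors, and write $a(v)$ for $a(\operatorname{span}v)$. Intersecting largest classes shows that $a(V+V')\le a(V)+a(V')$. Let $\pi(V)$ be the probability that every model in $V$ has zero mean throughout one block of design A. With $c=2^{-r-3}$, define the nondecreasing function

$$\Phi(a)=\frac b2\log\frac{cm}{b},\qquad b=\min\{a,\lfloor cm/e\rfloor\}.$$

**Lemma A.3.** *Given $r$ and $\gamma>0$, there is $M$ such that the following hold for all large $m$.*

*(a) If $a(V)\ge1$, then $\pi(V)\le e^{-\Phi(a(V))}$.*

*(b) If $\dim V=u\ge1$ and $a(v)>Mm$ for all nonzero $v\in V$, then $\pi(V)\le2^{-(1-\gamma)um}$.*

**Proof.** (a) Fix a basis of $V$, so that each level has a vector of effects. Absorb the effects of the largest classes into the intercept. Each exceptional level then adds a nonzero vector to the run in which it falls.

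Choose $b$ exceptional levels, with $b$ as in the definition of $\Phi$, and condition on the positions of the other exceptional levels. The chosen levels must cancel a fixed array. This is possible only if that array is nonzero on a set $Z$ of at most $b$ runs.

Reveal the $b$ positions in turn. Each is uniform on at least $2^{-r}m$ runs. Call a position *new* if it lies outside $Z$ and differs from the earlier revealed positions. A new position must be hit again, so at least $b/2$ positions are not new. Each position fails to be new with conditional probability at most $2^{r+1}b/m$. Hence

$$\pi(V)\le2^b(2^{r+1}b/m)^{b/2}=e^{-\Phi(a(V))}.$$

(b) By Fourier inversion,

$$\pi(V)=2^{-um}\sum_{z\in V^m}E(-1)^{\sum_i\eta_i(z_i)}.$$

Call $z$ *spread* if two distinct values $z',z''$ each occur at least $\delta m$ times. Any other $z$ is constant outside at most $2^r\delta m$ entries. For small $\delta=\delta(r,\gamma)$ and large $m$, there are at most $2^{\gamma m}-1$ such $z$.

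Let $z$ be spread and put $v=z'-z''$. Up to sign, the expectation is a product over the factors. Suppose that factor $j$ has $a_j$ exceptional levels for $v$, so that $a_j\le m/2$. Choose $\lceil\delta a_j/2\rceil$ disjoint pairs of levels on which $v_j$ differs. Call a pair *split* if one level falls in a run with $z_i=z'$ and the other in a run with $z_i=z''$.

Exchanging the two positions of the first split pair is a measure-preserving involution that reverses the sign. The contribution of factor $j$ is therefore at most the probability that no pair is split, in absolute value. Reveal the pairs in turn. Before each pair, at most $\delta m/2$ runs are occupied, so it is split with conditional probability at least $\delta^2/2$. The contribution is thus at most $e^{-\delta^3a_j/4}$.

With $M=4r/\delta^3$, the product over the factors is at most $2^{-rm}$. All spread $z$ together contribute at most $1$ to the sum. Hence $\pi(V)\le2^{-um+\gamma m}$. ∎

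**Lemma A.4.** *Let $G$ be the complement of $\mathcal A(0)$ in any design, and suppose that $|G|\ge s$. Then $n>s(m-1)$. Moreover, uniformly as $s\to\infty$ and $m/s\to\infty$,*

$$\log|G|\le(1+o(1))\,\frac{nL}{2m}.$$

**Proof.** No nonzero model with at most $s$ active factors, all in $G$, has zero mean. Counting the parameters of $s$ such factors gives $n>s(m-1)$. In particular $w:=n/m>s/2$; here $w$ need not be an integer.

For $j\in G$, let $E_j$ be the set of runs at its rarest level. Then $|E_j|\le w$, and the indicator vectors of any $s$ of these sets are linearly independent.

Colour the runs red or blue by fair coin tosses. Each $E_j$ is divided as evenly as possible with probability at least $1/(w+1)$. So there are a colouring and a set $G'\subset G$, with $|G'|\ge|G|/(w+1)$, such that both parts of $E_j$ have at most $q=\lceil w/2\rceil$ runs for all $j\in G'$. Let $\boldsymbol a_j$ and $\boldsymbol b_j$ be the indicator vectors of the red and blue parts. Any $s$ of the vectors $\boldsymbol b_j-\boldsymbol a_j$ are linearly independent, since we have only changed the signs of the red coordinates.

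Let $\Omega_\ell$ be the set of vectors in $\mathbb Z_{\ge0}^n$ with sum at most $\ell$, so that $|\Omega_\ell|=\binom{n+\ell}{\ell}$. Form a graph on $\Omega_{\ell+q}$ by joining $z+\boldsymbol a_j$ to $z+\boldsymbol b_j$, with label $j$, for every $z\in\Omega_\ell$ and $j\in G'$. These edges are distinct. The ratio of edges to vertices is

$$D=|G'|\,\frac{|\Omega_\ell|}{|\Omega_{\ell+q}|}\ge|G'|\,(1+n/\ell)^{-q}.$$

Repeatedly deleting vertices of degree below $D$ leaves a nonempty subgraph of minimum degree at least $D$.

Put $h=\lfloor s/2\rfloor$. Each vertex meets at most two edges with a given label. So if $D>2h$, at least $(D-2h)^h$ walks of length $h$ with distinct labels start at any vertex of the subgraph. The displacement of such a walk is a signed sum of $h$ vectors $\boldsymbol b_j-\boldsymbol a_j$. By the independence of any $2h$ of these vectors, the endpoint determines the labels and their signs. Thus at most $h!$ walks share an endpoint. Whether or not $D>2h$, it follows that

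$$D\le3h\,|\Omega_{\ell+q}|^{1/h}\le3h\,\{e(1+n/\ell)\}^{(\ell+q)/h}.$$

Take $\ell=uq$ with $u=\lceil s/L\rceil$. Then $n/\ell\le2m/u\le2Le^L$, and

$$\log|G|\le\log\{3h(w+1)\}+q\Big(1+\frac{u+1}{h}\Big)\log\{e(1+2Le^L)\}.$$

Since $s,L\to\infty$ and $w>s/2$, the right side is $(1+o(1))wL/2$. ∎

The last lemma uses Sperner theory to bound entropy, as in Madiman, Wang, and Woo (2019).

**Lemma A.5.** *Let $X_1,\dots,X_t$ be independent and uniform on the $m$ levels, where $1\le t\le s$. If $g_1,\dots,g_t$ are nonconstant real functions, then $H(\sum_jg_j(X_j))\ge tR(s,m)$.*

**Proof.** Every atom of $g_j(X_j)$ has mass at most $1-1/m$. The extreme laws with this property have two atoms, with masses $1/m$ and $1-1/m$. By concavity of entropy, it suffices to treat $W=\sum c_j\xi_j$, where $c_j\ne0$ and the $\xi_j$ are independent Bernoulli$(1/m)$ variables.

Replace $\xi_j$ by $1-\xi_j$ when $c_j<0$, so that all coefficients become positive. Then $|\xi|=\sum\xi_j$ is distributed as a translate of $U_a-U_b'$ with $a+b=t$. Each level set of $W$ is an antichain in $\{0,1\}^t$.

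We use the weighted LYM inequality, which follows from the product theorem of Harper (1974). It states that, for independent nondegenerate Bernoulli variables, the numbers $f(u)=P\{\xi=u\mid|\xi|=|u|\}$ sum to at most $1$ over every antichain. Gibbs' inequality then gives

$$H(\xi\mid W)\le-E\log f(\xi)=H(\xi\mid|\xi|).$$

Therefore $H(W)\ge H(|\xi|)\ge tR(s,m)$. ∎

## Appendix 2. Proof of Theorem 3.1

We first show that, under the hypotheses of the theorem,

$$P\{\text{the design is not }r\text{-separating}\}\le e^{-w/10}. \tag{A1}$$

Constants $C$ depend only on $r$ and $\alpha$, and $C_0$ is taken sufficiently large.

**Design A.** Put $k_0=(1+1/r)s$. We have $w\ge(1+\alpha)k_0$ and $\log J\le wL/\{2(1+\alpha)\}$. Work over $\mathbb F_2$. For a space $V$ of models, let $V_j=\{v_j:v\in V\}$ and $k(V)=\sum_j\dim V_j$.

If the design is not $r$-separating, Lemma A.2 gives a nonzero subspace of the kernel, of dimension at most $r$, with $k(V)\le k_0\dim V$. Take a minimal such $V$. Every subspace $V'\subset V$ then satisfies

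$$k(V)-k(V')\le k_0(\dim V-\dim V'). \tag{A2}$$

Let $T=\{j:V_j\ne0\}$ and $t=|T|$. The kernel contains no nonzero constant model, so $1\le t\le\min\{K,a(V)\}$. A fixed $V$ lies in the kernel with probability $\pi(V)^w$. We sum this over all possible $V$, taking $M$ from Lemma A.3 with $\gamma=\alpha/4$.

A spanning list of $r$ models is determined by the exceptional levels, their effects relative to the largest classes, and one constant vector. Hence at most $\binom{Km}{a}2^{r(a+1)}$ spaces supported in a given $T$ have $a(V)=a$. For $1\le a\le rMm$,

$$\log\Big\{\binom{Km}{a}2^{r(a+1)}\Big\}\le a\log\frac{eKm}{a}+2ra\le C\,\Phi(a)\log s. \tag{A3}$$

For $a\le cm/e$, the last step uses $\log(cm/a)\ge1$. For larger $a$, the middle expression is at most $Cm\log s$, while $\Phi(a)\ge m/C$.

Let $V'$ be the span of the vectors $v\in V$ with $a(v)\le Mm$. By subadditivity, $a(V')\le rMm$.

*Case 1: $V'=V$.* Fix $t$ and $a=a(V)$. Since $t\le K\le\lfloor cm/e\rfloor$, we have $\Phi(a)\ge\Phi(t)\ge t(L-C)/2$. By (A3) and Lemma A.3(a), these spaces contribute at most

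$$J^te^{-(w-C\log s)\Phi(a)}\le\exp\Big[-\Phi(a)\Big\{w-C\log s-\frac{wL}{(1+\alpha)(L-C)}\Big\}\Big]\le e^{-\alpha w\Phi(a)/3}.$$

The last step uses $w\ge s$. Since $\Phi(a)\ge\Phi(1)$, the bound is at most $(cm)^{-\alpha w/6}$. There are at most $rMm^2$ pairs $(t,a)$, so the total is at most $e^{-w}/2$.

*Case 2: $u=\dim V-\dim V'\ge1$.* Every nonzero vector in a complement of $V'$ has $a(v)>Mm$. Lemma A.3(b) gives $\pi(V)\le2^{-(1-\gamma)um}$. We count the spaces $V$ as follows.

- There are at most $J^{K}$ choices of $T$.
- By (A3), there are at most $e^{Cm\log s}$ choices of $V'$.
- By (A2), there are at most $2^{mk_0u}$ ways to extend all the $V_j'$ to the $V_j$.
- There are then at most $2^{r(rK+1)}$ choices of $u$ further basis vectors.

Since $k_0\le(1-\alpha/2)w$, the contribution for each $u$ is at most

$$\exp\{K\log J+Cm\log s\}\,2^{-\alpha umw/4}.$$

Here $K\log J\le CmwLe^{-L}$ and $w\ge s$. Both terms in braces are therefore arbitrarily small multiples of $mw$ when $C_0$ is large. The total is again at most $e^{-w}/2$, which proves (A1) for design A.

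**Design B.** Put $\lambda=s/m$ and $\gamma=\alpha/8$. Choose a prime $p\in[\lambda^{1/2-\gamma},2\lambda^{1/2-\gamma}]$, and put $t_0=s\lambda^{-\gamma}$, so that $t_0\ge m$.

Let $v$ be a model over $\mathbb F_p$ with $t\ge1$ active factors, and let $X,X'$ be independent uniform levels. Each active factor has $P\{v_j(X)\ne v_j(X')\}\ge1/m$. For $\xi\in\mathbb F_p$, define

$$F(\xi)=\sum_jE\Big[1-\cos\frac{2\pi\xi\{v_j(X)-v_j(X')\}}{p}\Big].$$

By independence of the factors, $|E\exp\{2\pi\mathrm i\,\xi\eta_1(v)/p\}|\le e^{-F(\xi)/2}$.

*Models with $t\le t_0$.* The average of $F$ over $\xi$ is $\bar F=\sum_jP\{v_j(X)\ne v_j(X')\}\ge t/m$. Also $0\le F\le2\bar F$. Fourier inversion and convexity give

$$P\{\eta_1(v)=0\}\le\frac{1+e^{-t/m}}{2}\le\exp\Big\{-\frac{t}{4\max(m,t)}\Big\}.$$

The number of models with $t$ active factors is at most

$$\exp\big[t\{\log(J/s)+m\log p+\log(es/t)\}\big].$$

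The ratio $n/\max(m,t)$ is at least $\lambda^\gamma\{m/2+\log(J/s)/L\}$. It is also at least $s/(2t)$, and $s/t\ge\lambda^\gamma$. For large $\lambda$ it therefore exceeds eight times the expression in braces in the count. So the kernel contains a nonzero model with $t\le t_0$ with probability at most $se^{-w/8}$.

*Spaces whose nonzero models all have $t>t_0$.* Since $1-\cos(2\pi k/p)\ge8/p^2$ for $k\ne0$ in $\mathbb F_p$, such a model has

$$F(1)/2\ge4t/(mp^2)\ge\lambda^\gamma\ge r\log p.$$

By Fourier inversion, a fixed $r$-dimensional space of this kind has zero mean in one run with probability at most $2p^{-r}$.

We count the spaces in Lemma A.2 by identifying $V$ with $\mathbb F_p^r$. There are at most $(eJ/s)^K$ choices of the sets $I_j$. There are at most $p^C$ choices of the subspaces $V^I$ and the intercept functional. Each of the $m-1$ effects of factor $j$ is a linear functional that vanishes on $V^{I_j}$, which leaves at most $p^{|I_j|}$ choices. The total probability is thus at most

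$$(eJ/s)^K\,p^{K(m-1)+C}\,(2p^{-r})^n. \tag{A4}$$

Since $\log p\ge(1-2\gamma)L/2$,

$$K\{(m-1)\log p+\log(J/s)\}\le\frac{r\,n_r\log p}{1-2\gamma}\le(1-\alpha/3)\,rn\log p.$$

Also $K\le rn$, and both $n$ and $p$ are large. Hence (A4) is at most $e^{-n}$. As $w\ge s/2$, we have $se^{-w/8}+e^{-n}\le e^{-w/10}$. This proves (A1) for design B.

**Noisy responses.** Choose $\nu$ so small that $\nu'=(r+1)\nu$ satisfies

$$\nu'\le\tfrac12,\qquad(1-\nu')(1+\alpha)\ge1+\alpha/2,\qquad\binom{w}{\lfloor\nu'w\rfloor}\le e^{w/40}\ \text{ for all }w.$$

Apply (A1), with $\alpha/2$ in place of $\alpha$, to every design obtained by deleting $\lfloor\nu'w\rfloor$ blocks. With probability at least $1-e^{-w/40}$, all of them are $r$-separating. Fix a design with this property. Then (a) holds.

A block contains an error larger than $B$ in absolute value with probability at most $m\sigma^2/B^2=e^{-2/\nu}$. More than $\nu w$ blocks do so with probability at most $2^we^{-2w}\le e^{-w}$. Otherwise $\theta_*$ is a candidate, and $\mathcal M_*\subset\hat{\mathcal M}$.

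Suppose that $|\hat{\mathcal M}|>rs$. We can then choose candidates $\theta^0,\dots,\theta^r$, each with an active factor that is inactive in all the earlier ones. Delete the blocks on which any of them fits badly; there are at most $\nu'w$. Lemma A.1 gives models with the same active sets and equal means on the remaining runs. Their active sets force them to be linearly independent, which contradicts $r$-separation.

When $r=1$, the same argument shows that no two candidates have different active sets. Thus $\hat{\mathcal M}=\mathcal M_*$ whenever $\theta_*$ is a candidate. ∎

## Appendix 3. Proof of Theorem 3.2

(a) Take $\eta$ with $|\mathcal A(\eta)|=d(\boldsymbol x)$. For each $j\in\mathcal A(\eta)$, choose a model in $\Theta_s$ with mean $\eta$ in which $j$ is active. Multiply these models by one large constant so that all lie in $\Theta_s(\Delta)$. They give the same law of $\boldsymbol y$. Under that law, some $j\in\mathcal A(\eta)$ is retained with probability at most $d/d(\boldsymbol x)$. The corresponding model proves the claim.

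(b) Let $G$ be the complement of $\mathcal A(0)$, and suppose that $|G|\ge s$. By Lemma A.4, $n>s(m-1)\ge(1-\alpha)sm$. The assumption on $n$ then forces $n_\infty=2m\log J/L$. The second part of the lemma gives $\log|G|\le(1-\alpha/2)\log J$ for large $C_0$.

(c) Choose a uniform $s$-subset $S$ of the factors and independent uniform levels $\ell_j$. Put $\eta_i=\sum_{j\in S}1\{x_{ij}=\ell_j\}$. This is the mean vector of a model with active set $S$, and each $\eta_i$ has the law of $U_s$. Since $S\subset\mathcal A(\eta)$,

$$s\log\frac{J}{d(\boldsymbol x)}\le\log\binom Js-\log\binom{d(\boldsymbol x)}{s}\le H(S)-H(S\mid\eta)\le nH(U_s). \tag{A5}$$

An integer-valued variable with variance $\tau$ has entropy at most $\frac12\log\{2\pi e(\tau+1/12)\}$. The variance of $U_s$ is at most $s/m$, which proves (c). ∎

## Appendix 4. Proof of Theorem 3.3

**Parts (a) and (b).** For fixed $r$ and $\alpha$, Theorem 3.1(a) eventually gives $N_{rs}\le(1+\alpha)n_r+m$ and $N_{\rm sel}\le(1+\alpha)n_1+m$. Letting $r\to\infty$ and $\alpha\to0$ proves the upper bounds.

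If $d(\boldsymbol x)\le d$, the complement $G$ of $\mathcal A(0)$ has $|G|\ge J/2\ge s$. Lemma A.4 and Theorem 3.2(c) give the lower bounds for $N_d$.

For exact selection, no nonzero model with at most $2s$ active factors can have zero mean. Otherwise it would be the difference of two members of $\Theta_s$ with equal means and different active sets. Hence $n>2s(m-1)$. Lemma A.4, with $|G|=J$, supplies the other term.

**Lower bound in (c).** We have $n>s(m-1)\ge sm/2$. Let $h=\lfloor s/2\rfloor\ge s/3$, and restrict the design to $G$. Models with at most $h$ active factors are then determined by their means. So (A5), with $h$ in place of $s$, gives

$$h\log(J/s)\le h\log(|G|/h)\le nH(U_h).$$

A nonnegative integer-valued variable with mean at most $\tau$ has entropy at most

$$\log(1+\tau)+\tau\log(1+1/\tau)\le2\min(\tau,1)(1+|\log\tau|). \tag{A6}$$

Taking $\tau=s/m$ gives $n\ge\max(s,m)\log(J/s)/\{6(1+L)\}$.

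**Upper bound in (c).** Take $r=\alpha=1$ in Theorem 3.1, with $C_0\ge3$ an integer. A design that works for larger values of $s$ and $J$ also works for smaller ones.

If $m\ge C_0^2s$, use design A with $s'=\max(s,C_0)$. Then $\log(m/s')\ge L/2$. Otherwise use design B with $s'=\max(s,C_0m)$. In that case either $s'=s$ or $L$ is bounded.

In both cases $s\le s'\le C_0^3s$, and we use $\lceil Js'/s\rceil$ factors. Since $\log J\le\log(J/s)+s$, the resulting run size is at most a constant multiple of (2). ∎

## Appendix 5. Proof of Theorem 3.4

Write $R=R(s,m)$.

(a) Discard fewer than $m$ runs so that $m$ divides $n$; this does not affect the limit. Use Steps 2 and 3 with $r=1$, a small constant $\nu$, and $B,\Delta$ as in (ii). Require also that a candidate be *balanced*: the empirical joint law of the levels of its active factors must be within $\nu$ of uniform in total variation. The true model is a candidate with probability tending to one, uniformly over $\Theta_s(\Delta)$.

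Suppose that some candidate has a set $T$ of $t\ge1$ active factors outside $\mathcal M_*$, and that $\theta_*$ is also a candidate. Apply Lemma A.1 to these two models. We obtain a set $I$ of at least $(1-2\nu)n$ runs on which

$$g(\boldsymbol x_{iT})=f(\boldsymbol x_{i\mathcal M_*}). \tag{A7}$$

Here $g$ is a sum of $t$ nonconstant functions of single factors, and $f$ is some function. This event depends on $f$ and $g$ only through the pattern of equalities among their values. The number of patterns is bounded in terms of $s$ and $m$.

Fix $T$, $I$ and the pattern, and condition on the columns in $\mathcal M_*$. Then (A7) has probability $\prod_{i\in I}q_i$, where $q_i$ is the probability of the level set of $g$ required in run $i$. Every nonempty level set has probability at least $m^{-s}$. So if (A7) holds for some balanced choice of the columns in $T$, then

$$-\sum_{i\in I}\log q_i\ge n\{H(g(X))-3\nu s\log m\}\ge n\{tR-3\nu s\log m\},$$

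where $X$ is uniform on the level combinations and the last step is Lemma A.5.

There are at most $J^t\le e^{(1-\alpha)tRn}$ choices of $T$. The number of sets $I$ is at most $e^{\zeta n}$, where $\zeta\to0$ as $\nu\to0$. For small $\nu$ the union bound tends to zero. Thus $\hat{\mathcal M}=\mathcal M_*$ with probability tending to one.

(b) Let $a$ and $b$ attain the minimum defining $R$, and put $t=a+b$. Choose a uniform $t$-subset $S$ and independent uniform levels $\ell_j$. Give the first $a$ members of $S$ the effect $\Delta1\{x_{ij}=\ell_j\}$, and give the others its negative. In baseline coding this model lies in $\Theta_s(\Delta)$.

Given the design, each $\eta_i/\Delta$ has the law of $U_a-U_b'$. The mutual information between $S$ and the data is therefore at most $ntR$. A list of size $d$ that is independent of $S$ contains it with probability at most $(d/J)^t$. Fano's inequality gives

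$$P\{S\subset\hat{\mathcal M}\}\le\frac{ntR+\log2}{t\log(J/d)}\le\frac1{1+\alpha}+o(1).$$

Finally, let $m/s\to\infty$. By (A6), $R\le H(U_s)/s\le(1+o(1))L/m$. For $t=a+b\le s$, the probability $q$ that $U_a-U_b'\ne0$ lies between $(1-s/m)t/m$ and $t/m$. Hence

$$H(U_a-U_b')\ge q\log(1/q)\ge(1-s/m)\,tL/m,$$

and $R\sim L/m$. ∎
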